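# A short proof of asymptotic normality of the smoothed L-estimator of regression under a local mixing condition

Claude

*Autonomous unpublished manuscript*

Čížek, Tamine, and Härdle (2006) stated that their smoothed local L-estimator of regression is asymptotically normal for β-mixing data. We give a short, self-contained proof of this limit law that uses no uniform convergence, second-order expansion, blocking, or limit theorem for dependent variables. Examples show that the statement is false under β-mixing alone, so we add one local condition on the dependence. It holds for independent data, and also if $\beta_k=o(k^{-2})$ and pairs of regressors have uniformly bounded densities. It holds at almost every point if $\sum\beta_k<\infty$ and the regressors have no ties. The bandwidth condition is weaker than the original one. The score may be any bounded Borel function that is continuous at $F_x(y)$ for almost every $y$ with $0<F_x(y)<1$, where $F_x$ is the conditional distribution function.

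*Keywords:* nonparametric regression, L-estimation, β-mixing, central limit theorem

*JEL Classification:* C13, C14

## 1 Introduction

Local L-estimators, such as local trimmed means, protect kernel regression against outliers. Boente and Fraiman (1994) built them from the empirical conditional distribution function (cdf). Čížek, Tamine, and Härdle (2006), henceforth ČTH, also smoothed this cdf in the response variable. Their main result, Theorem 3.2, gives a normal limit for the resulting estimator.

Their proof is the only one we know for the smoothed estimator. It expands the L-functional to second order, controls the remainder by uniform rates taken from Aït-Sahalia (1995), and applies a martingale central limit theorem to the linear term. The last step is not valid for dependent data, because subtracting unconditional means does not produce martingale differences. In fact, the theorem as printed fails for a 1-dependent sequence, so some further assumption is unavoidable. The standard repair would import a central limit theorem for kernel sums of mixing variables, such as those of Robinson (1983), Bosq, Merlevède, and Peligrad (1999), or El Machkouri (2011), each of which has a substantial proof of its own.

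We obtain the conclusion of ČTH, with the same rate and variance, from two elementary identities and one added condition on the dependence. The first identity writes the estimation error exactly as a weighted integral of the error of the cdf. It is classical for unconditional L-statistics (Boos, 1979), and we need only pointwise second moments to use it. The second compares the characteristic function of a kernel sum with its value under independence. Here the closest earlier work is Lemma 3 of Bardet, Doukhan, Lang, and Ragache (2008), together with the telescoping over the past used by Rio (1995), Dedecker (1998), and Coulon-Prieur and Doukhan (2000). The resulting bound resembles Newman's (1980) inequality for associated variables. Localizing the β-mixing coefficients in order to avoid joint densities follows an idea of Viennet (1997).

Section 2 recalls the estimator, and Section 3 states the assumptions and results. Section 4 compares the proof with earlier ones. Section 5 shows what goes wrong without the added restrictions, and Section 6 concludes. All proofs are in Appendix A.

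## 2 Smoothed L-estimates of regression

We first define the target of estimation and then the estimator.

### 2.1 *Model definition*

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ have density $f(x,y)$, and let $f(x)$ be the density of $X$. Fix a point $x$ and write $F(y)=F_x(y)=\int_{-\infty}^y f(x,w)\,dw/f(x)$. For a score function $J$, the target is

$$m_L(x)=\int yJ\{F(y)\}\,dF(y).\tag{1}$$

The score $J_\alpha=I_{[\alpha,1-\alpha]}/(1-2\alpha)$ gives the conditional $\alpha$-trimmed mean.

### 2.2 *The smoothed L-estimator*

Take kernels $K_x$ on $\mathbb R^d$ and $K$ on $\mathbb R$, with bandwidths $h$ and $g$ (the $h_x$ and $h_y$ of ČTH). Put

$$N=nh^d,\qquad W_j=K_x\Big(\frac{x-X_j}{h}\Big),\qquad \hat f=\frac1N\sum_{j=1}^nW_j,\qquad K_I(v)=\int_{-\infty}^vK(t)\,dt .$$

The smoothed cdf and the smoothed L-estimator are

$$\hat F(y)=\frac1{N\hat f}\sum_{j=1}^nW_jK_I\Big(\frac{y-Y_j}{g}\Big),\qquad \hat m_L(x)=\int yJ\{\hat F(y)\}\,d\hat F(y).\tag{2}$$

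On the event $\hat f=0$, whose probability will tend to zero, we set $\hat F=F$. With higher-order kernels, $\hat F$ need not be monotone and may leave $[0,1]$. We therefore regard $J$ as a function on $\mathbb R$, extended from $[0,1]$ by zero or in any other bounded measurable way.

## 3 Asymptotic analysis

Let $\{(X_j,Y_j)\}_{j\in\mathbb Z}$ be strictly stationary with marginal density $f(x,y)$. Let $P_k$ be the joint law of the past $\{(X_j,Y_j)\}_{j\le0}$ and the future $\{(X_j,Y_j)\}_{j\ge k}$, and let $Q_k$ be the product of their laws. By definition, the variation measure $|P_k-Q_k|$ has total mass $2\beta_k$. We record where this mass lies by setting

$$\mu_k(A)=|P_k-Q_k|\{(X_0,X_k)\in A\},\qquad A\subset\mathbb R^d\times\mathbb R^d .$$

Let $\xi$ and $\eta$ be complex functions of the past and the future, respectively. Since $\operatorname{Cov}(\xi,\eta)=E\xi\eta-E\xi E\eta=\int\xi\eta\,d(P_k-Q_k)$, we have

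$$|\operatorname{Cov}(\xi,\eta)|\le\mu_k(B\times B)\quad\text{if }|\xi|\le I(X_0\in B)\text{ and }|\eta|\le I(X_k\in B).\tag{3}$$

The first seven assumptions are numbered as in ČTH. Throughout, $r\ge2$ is an integer and $B_h=x+[-h,h]^d$.

**A1:** The sequence $\{(X_j,Y_j)\}$ is strictly stationary, and $\beta_k\to0$.

**A2:** The joint density has compact support and is $r$ times continuously differentiable on $\mathcal U\times\mathbb R$, for some neighbourhood $\mathcal U$ of $x$.

**A3:** $f(x)>0$.

**A4:** $K$ is a bounded, compactly supported kernel of order at least $r$. That is, $\int K=1$ and $\int t^lK(t)\,dt=0$ for $1\le l<r$.

**A5:** $K_x$ is a product of $d$ univariate kernels with the properties in A4.

**A6:** $h\to0$, $g\to0$, $N\to\infty$, and $\sqrt N\max(h,g)^r\to0$.

**A7:** $J$ is bounded and Borel, and it is continuous at $F(y)$ for almost every $y$ with $0<F(y)<1$.

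**A8:** $\Delta(h):=h^{-d}\sum_{k\ge1}\mu_k(B_h\times B_h)\to0$ as $h\to0$.

Assumptions A1–A6 follow from those of ČTH, kernels being bounded as usual. We state A2 and A3 locally, since a continuous density with compact support cannot be bounded away from zero on all of that support. In A6, ČTH require $nh^{3d}\to\infty$, whereas $nh^d\to\infty$ suffices here.

Assumption A7 holds for every score in the model of ČTH (their Section 2.1), where $J$ is continuously differentiable. It holds for $J_\alpha$ if the two trimming quantiles of $F$ are unique. It also holds for any bounded Borel score that is differentiable almost everywhere, as in their A7, provided that $f(x,y)>0$ for almost every $y$ with $0<F(y)<1$. Section 5.3 shows that discontinuous scores need some such proviso.

Assumption A8 is the added condition on the dependence. For independent data, $\Delta\equiv0$. For dependent data, it follows from ordinary mixing conditions.

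**LEMMA 3.1** *Let A1 hold.*

*(a) Suppose that A2 holds, that $\beta_k=o(k^{-2})$, and that on some neighbourhood of $(x,x)$ the pairs $(X_0,X_k)$ have densities bounded uniformly in $k\ge1$. Then A8 holds at $x$.*

*(b) Suppose that $\sum_k\beta_k<\infty$ and $P(X_0=X_k)=0$ for all $k\ge1$. Then A8 holds at Lebesgue-almost every $x$.*

Proof: See Appendix A.1.

The next lemma contains all the distribution theory we need. Write $\kappa=\int K_x^2(s)\,ds$.

**LEMMA 3.2** *Let A1–A6 and A8 hold. Let $\varphi_n$ be real Borel functions with $|\varphi_n|\le c$ and $\varphi_n\to\varphi$ almost everywhere, and put*

$$S_n=N^{-1/2}\sum_{j=1}^nW_j\varphi_n(Y_j),\qquad\sigma^2=\kappa\int\varphi^2(w)f(x,w)\,dw .$$

*Then $\operatorname{Var}S_n\le Cc^2$ for $n\ge n_0$, where $C$ and $n_0$ do not depend on the functions $\varphi_n$. Moreover, $\operatorname{Var}S_n\to\sigma^2$ and $S_n-ES_n\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$.*

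Proof: See Appendix A.2.

The limit law of the estimator follows.

**THEOREM 3.3** *Under A1–A8,*

$$\sqrt{nh^d}\,\{\hat m_L(x)-m_L(x)\}\xrightarrow{\mathcal L}\mathcal N(0,V),\tag{4}$$

*where*

$$V=\frac{\kappa}{f(x)^2}\int\psi^2(w)f(x,w)\,dw,\qquad\psi(w)=\int J\{F(y)\}\{I(w\le y)-F(y)\}\,dy .$$

*In particular, (4) holds under A1–A7 and the conditions of Lemma 3.1(a). Under the conditions of Lemma 3.1(b), it holds at almost every $x$ at which A1–A7 hold.*

Proof: See Appendix A.3.

This is the variance given by ČTH, with their factor $\int K_{h_x}^2$ read as the integral of the squared unscaled kernel.

## 4 Comparison of proofs

*Linearization.* ČTH bound the remainder by $\sup|\hat F-F|^2$. This requires a derivative of $J$ and a uniform rate of convergence, and it is the source of their condition $nh^{3d}\to\infty$. Boos (1979) needs no derivative of $J$, but still works with a supremum norm. Here the remainder is an integral over $y$ of a product of two factors. The Cauchy–Schwarz inequality and dominated convergence dispose of it using only the mean and variance at each fixed $y$. We also multiply through by $\hat f$, so the ratio in (2) is never expanded.

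*Normality.* Blocking proofs, and the Lindeberg-type proof of El Machkouri (2011), choose auxiliary sequences of lags and estimate several remainder terms. We instead leave the summands uncentred, so that each vanishes unless its regressor lies in $B_h$. Inequality (3) then bounds the effect of dependence on both the variance and the characteristic function by a multiple of $\Delta(h)$. What remains is the textbook computation for independent summands.

## 5 Role of the assumptions

The following examples satisfy Assumptions A1–A7 of ČTH, including $nh^{3d}\to\infty$, and yet (4) fails in each. They are verified in Appendix A.4 and play no part in the proof of Theorem 3.3.

### 5.1 *Influence of ties*

Let $\zeta_j$ be independent copies of any $(X,Y)$ satisfying A2 and A3. Let $e_j$ be independent fair $\{0,1\}$ variables, independent of the $\zeta_j$, and put $(X_j,Y_j)=\zeta_{j+e_j}$. This sequence is stationary, and $\beta_k=0$ for $k\ge2$. For every bounded continuous score with $V>0$, the limit in (4) is $\mathcal N(0,3V/2)$. Hence no mixing rate alone implies (4).

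### 5.2 *Effect of slow mixing*

For every $\delta\in(0,1)$ there is a stationary sequence with independent regressors and $\beta_k=O(k^{-\delta})$ for which the left side of (4) is not even tight. The example uses $J\equiv1$, suitable bandwidths, and kernels of high order. Hence summability in Lemma 3.1(b) cannot be replaced by any rate $k^{-\delta}$ with $\delta<1$.

### 5.3 *Sensitivity to jumps of the score*

Take independent data and $J=J_\alpha$ with $0<\alpha<1/2$. Suppose that $\{y:F(y)=\alpha\}$ is an interval of positive length and that the $(1-\alpha)$-quantile is unique. Then the left side of (4) has no centred normal limit. This is the conditional form of a phenomenon found by Stigler (1973).

## 6 Conclusion

Under A1–A8, the limit law of the smoothed L-estimator follows from an integration by parts and a telescoping sum. The printed statement of ČTH cannot be proved without restrictions on the dependence and, for discontinuous scores, on the location of the jumps. With these restrictions, their conclusion holds unchanged and for a wider range of bandwidths.

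## Appendix A: Proofs

Rescaling the kernels and bandwidths changes neither the estimator nor the assertion (4). We may therefore assume that $K_x$ and $K$ are supported in $[-1,1]^d$ and $[-1,1]$. We take $n$ so large that $g\le1$ and $B_h$ lies in a fixed compact neighbourhood of $x$ inside $\mathcal U$. By A2, $P(X_0\in B_h)\le Ch^d$.

### A.1 *Proof of Lemma 3.1*

The measure $\mu_k$ has total mass $2\beta_k$. Since $|P_k-Q_k|\le P_k+Q_k$, it is at most the law of $(X_0,X_k)$ plus the product of the laws of $X_0$ and $X_k$.

(a) These two facts give $\mu_k(B_h\times B_h)\le\min(Ch^{2d},2\beta_k)$ for small $h$. Also, $\sum_{k>m}\beta_k=o(1/m)$. Hence, for every $\varepsilon>0$,

$$\Delta(h)\le C\varepsilon+2h^{-d}\sum_{k>\varepsilon h^{-d}}\beta_k=C\varepsilon+o(1).$$

(b) The same facts show that $\mu=\sum_k\mu_k$ is finite and gives no mass to the diagonal. Therefore the total masses of the measures

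$$\lambda_l(A)=\mu\{(u,v):u\in A,\ |u-v|_\infty\le1/l\}$$

tend to zero as $l\to\infty$. Let $p_l$ be the density of the absolutely continuous part of $\lambda_l$. Lebesgue's differentiation theorem for finite measures (Rudin, 1987, Theorem 7.14) gives $\lambda_l(B_h)/(2h)^d\to p_l(x)$ for almost every $x$.

For $2h\le1/l$ we have $\mu(B_h\times B_h)\le\lambda_l(B_h)$. Thus $\limsup_{h\to0}\Delta(h)\le2^d\inf_lp_l(x)$ almost everywhere. The right side vanishes almost everywhere, because $\int\inf_lp_l\le\inf_l\lambda_l(\mathbb R^d)=0$. ∎

### A.2 *Proof of Lemma 3.2*

Put $Z_j=N^{-1/2}W_j\varphi_n(Y_j)$ and $\rho=c\|K_x\|_\infty N^{-1/2}$. Then $|Z_j|\le\rho\,I(X_j\in B_h)$ and $\rho\to0$. By A8,

$$\gamma_n:=n\rho^2\sum_{k\ge1}\mu_k(B_h\times B_h)=c^2\|K_x\|_\infty^2\,\Delta(h)\to0 .$$

*Variance.* The quantity

$$nEZ_1^2=\iint K_x^2(s)\varphi_n^2(w)f(x-hs,w)\,ds\,dw$$

is at most $Cc^2$ and tends to $\sigma^2$ by dominated convergence. Since $n(EZ_1)^2=O(h^d)$, we get $n\operatorname{Var}Z_1\to\sigma^2$. By (3) and stationarity,

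$$|\operatorname{Var}S_n-n\operatorname{Var}Z_1|\le2\gamma_n .\tag{5}$$

This proves both claims about the variance.

*Characteristic function.* Fix $t\in\mathbb R$ and put

$$a=Ee^{itZ_1},\qquad\eta_j=e^{itZ_j}-1,\qquad\Pi_j=e^{it(Z_1+\dots+Z_j)},\qquad\Pi_0=1 .$$

Since $\Pi_{j-1}=1+\sum_{l=1}^{j-1}\Pi_{l-1}\eta_l$, we have

$$E\Pi_j-aE\Pi_{j-1}=\operatorname{Cov}(\Pi_{j-1},\eta_j)=\sum_{l=1}^{j-1}\operatorname{Cov}(\Pi_{l-1}\eta_l,\eta_j).$$

Here $|\Pi_{l-1}|=1$ and $|\eta_l|\le|t|\rho\,I(X_l\in B_h)$. By (3), the right side has modulus at most $t^2\gamma_n/n$. Multiply by $a^{n-j}$, which has modulus at most one, and sum over $j=1,\dots,n$. This gives

$$|Ee^{itS_n}-a^n|\le t^2\gamma_n .$$

Finally, $|Z_1-EZ_1|\le2\rho$, so Taylor's formula yields

$$Ee^{it(S_n-ES_n)}=\big\{Ee^{it(Z_1-EZ_1)}\big\}^n+o(1)=\Big[1-\frac{t^2}{2}\{1+O(\rho)\}\operatorname{Var}Z_1\Big]^n+o(1)\to e^{-t^2\sigma^2/2}.\qquad∎$$

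### A.3 *Proof of Theorem 3.3*

*Step 1: the cdf at a fixed $y$.* Define

$$\varphi_{n,y}(w)=K_I\Big(\frac{y-w}{g}\Big)-F(y),\qquad U_n(y)=N^{-1/2}\sum_{j=1}^nW_j\varphi_{n,y}(Y_j).$$

Then $U_n(y)=\sqrt N\hat f\,\{\hat F(y)-F(y)\}$ whenever $\hat f\ne0$. The functions $\varphi_{n,y}$ are bounded uniformly in $n$ and $y$, and $\varphi_{n,y}(w)\to I(w\le y)-F(y)$ for $w\ne y$.

Since $K_I\{(y-w)/g\}=\int K(t)I(w\le y-gt)\,dt$, we have

$$EU_n(y)=\sqrt N\iint K_x(s)K(t)D_y(x-hs,y-gt)\,ds\,dt,$$

where $D_y(u,v)=\int_{-\infty}^vf(u,w)\,dw-F(y)f(u)$. Expand $D_y$ about $(x,y)$. The constant term is zero, and the terms of degrees $1,\dots,r-1$ integrate to zero by A4 and A5. The derivatives of order $r$ are bounded uniformly in $y$ by A2. Hence

$$\sup_y|EU_n(y)|=O\{\sqrt N\max(h,g)^r\}\to0 .\tag{6}$$

Together with Lemma 3.2, this gives

$$\sup_yEU_n(y)^2\le C,\qquad EU_n(y)^2\to\kappa f(x)F(y)\{1-F(y)\}.\tag{7}$$

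The same lemma with $\varphi_n\equiv1$ gives $\operatorname{Var}\hat f=O(1/N)$, and $E\hat f\to f(x)$ by continuity. So $\hat f\to f(x)>0$ in probability. By the bound in (7), $\hat F(y)\to F(y)$ in probability for each $y$.

*Step 2: an exact formula for the error.* Choose $M$ such that $f(\cdot,w)=0$ for $|w|>M-1$, and let $G(u)=\int_0^uJ(v)\,dv$. Both $H=F$ and $H=\hat F$ are absolutely continuous, equal $0$ on $(-\infty,-M]$, and equal $1$ on $[M,\infty)$. For such $H$, monotone or not,

$$G\{H(y)\}=\int_{-M}^yJ\{H(v)\}\,dH(v).$$

For continuous $J$ this is the chain rule. It extends to bounded Borel $J$, because both sides are preserved under bounded pointwise limits. Integration by parts now gives

$$\int yJ\{H(y)\}\,dH(y)=MG(1)-\int_{-M}^MG\{H(y)\}\,dy .$$

Subtract this formula for $F$ from the one for $\hat F$. On the event $\hat f\neq0$ we obtain

$$\sqrt N\hat f\,\{\hat m_L(x)-m_L(x)\}=-\int_{-M}^MJ_n(y)U_n(y)\,dy,\tag{8}$$

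where $J_n(y)=\int_0^1J[F(y)+t\{\hat F(y)-F(y)\}]\,dt$.

*Step 3: the remainder.* Write $\|\xi\|_2=(E\xi^2)^{1/2}$. By the Cauchy–Schwarz inequality,

$$E\Big|\int_{-M}^M[J_n(y)-J\{F(y)\}]U_n(y)\,dy\Big|\le\int_{-M}^M\|J_n(y)-J\{F(y)\}\|_2\,\|U_n(y)\|_2\,dy .\tag{9}$$

Both factors on the right are uniformly bounded. If $J$ is continuous at $F(y)$, the first tends to zero, because $\hat F(y)\to F(y)$ in probability. If $F(y)\in\{0,1\}$, the second tends to zero by (7). By A7, these cases cover almost every $y$, so (9) tends to zero by dominated convergence.

*Step 4: the linear term.* By (8) and (9),

$$\sqrt N\hat f\,\{\hat m_L(x)-m_L(x)\}=-N^{-1/2}\sum_{j=1}^nW_j\psi_n(Y_j)+o_p(1),\tag{10}$$

where $\psi_n(w)=\int_{-M}^MJ\{F(y)\}\varphi_{n,y}(w)\,dy$. The functions $\psi_n$ are uniformly bounded and converge pointwise, with limit $\psi(w)$ for $|w|\le M$. The mean of the normalized sum in (10) tends to zero by (6). By Lemma 3.2, that sum converges in law to $\mathcal N(0,f(x)^2V)$. Since $\hat f\to f(x)$ in probability, (4) follows. The last two assertions of the theorem follow from Lemma 3.1. ∎

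### A.4 *Verification of the examples*

*Section 5.1.* Here $\Delta(h)\le2h^{-d}P(X_0\in B_h)=O(1)$, so (5) still gives $\operatorname{Var}S_n\le Cc^2$. For continuous $J$, the derivation of (10) uses no other part of Lemma 3.2. Hence (10) holds, and the mean of its normalized sum tends to zero.

In that sum, $\zeta_j$ occurs $c_j\le2$ times, where $c_j=1-e_j+e_{j-1}$ for $2\le j\le n$. Thus $n^{-1}\sum_jc_j^2\to3/2$ almost surely. Given the $e_j$, the centred sum consists of independent terms of size $O(N^{-1/2})$, and its variance tends to $\frac32f(x)^2V$. Lindeberg's theorem gives the limit $\mathcal N(0,3V/2)$ in (4).

*Section 5.2.* Take four independent i.i.d. sequences $X_j,T_j,\theta_j,L_j$. The $X_j$ have any admissible density, and the $T_j$ have a $C^\infty$ density supported in $[1,2]$. The $\theta_j$ are fair signs, and $P(L_j>t)=t^{-1-\delta}$ for $t\ge1$. Let $\pi(l)$ be the least $j\le l$ with $j+L_j>l$, which exists by the Borel–Cantelli lemma. Put $Y_l=\theta_{\pi(l)}T_l$.

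Resampling all variables with index $j\le0$ changes the data from time $k$ onwards only if $j+L_j>k$ for some $j\le0$, in the old or the new sample. Hence $\beta_k\le2\sum_{t\ge k}t^{-1-\delta}=O(k^{-\delta})$.

Choose $1/2<b<1/(1+\delta)$ and $0<\varepsilon<\min(2b-1,1/3)$. Take $h=g=n^{-\varepsilon/d}$ and symmetric kernels of order $r>d/(2\varepsilon)$. Then A6 holds and $nh^{3d}\to\infty$. For $J\equiv1$ we have $m_L(x)=0$ and $\hat m_L(x)=\sum_l W_lY_l/(N\hat f)$.

Let $q=\lceil n^b\rceil$, and let $\tau$ be the first $j\ge1$ with $L_j>2q$. Then $E\tau=(2q)^{1+\delta}=o(n)$. Conditioning on $\tau$ does not stochastically increase any $L_j$ with $j<\tau$. So the probability that $j+L_j>\tau+q$ for some $j<\tau$ is $O(q^{-\delta})$. With probability tending to one, the set $R=\{l\le n:\pi(l)=\tau\}$ therefore contains $\tau+q,\dots,\tau+2q$.

Reversing the sign $\theta_\tau$ preserves the law of the data. It changes $\hat m_L(x)$ in absolute value by

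$$\frac{2\,|\sum_{l\in R}W_lT_l|}{N|\hat f|}=\frac{2|R|\,ET_1}{n}\{1+o_p(1)\}.$$

The equality follows from Chebyshev's inequality, applied conditionally on the $L_j$, since $qh^d\to\infty$. As $\sqrt N\,q/n\ge n^{b-(1+\varepsilon)/2}\to\infty$, the sequence $\sqrt N\hat m_L(x)$ cannot be tight.

*Section 5.3.* Let $A=\{y:F(y)=\alpha\}$. Steps 1 and 2 are unchanged. For $y\in A$, we have $J_n(y)=I\{U_n(y)\ge0\}/(1-2\alpha)$ with probability tending to one. Use this expression in place of $J\{F(y)\}$ on $A$ in Step 3. The right side of (8) becomes $-\Lambda_n+o_p(1)$, where

$$\Lambda_n=\int_{[-M,M]\setminus A}J\{F(y)\}U_n(y)\,dy+\frac1{1-2\alpha}\int_A\max\{U_n(y),0\}\,dy .$$

By (7), $\Lambda_n$ is bounded in $L^2$. The mean of the first integral tends to zero by (6). For $y\in A$, the variables $U_n(y)$ are bounded in $L^2$ and have a nondegenerate centred normal limit. Thus $E\Lambda_n$ has a positive limit. By uniform integrability, every limit law of $\Lambda_n$ has positive mean. ∎

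## References

[1] Y. Aït-Sahalia, 1995, The delta method for nonlinear kernel functionals. University of Chicago (as cited in [6]).

[2] J.-M. Bardet, P. Doukhan, G. Lang, and N. Ragache, 2008, Dependent Lindeberg central limit theorem and some applications. *ESAIM: Probability and Statistics*, **12**, 154–172. arXiv:math/0701872.

[3] G. Boente and R. Fraiman, 1994, Local L-estimators for nonparametric regression under dependence. *Journal of Nonparametric Statistics*, **4**, 91–101.

[4] D. D. Boos, 1979, A differential for L-statistics. *The Annals of Statistics*, **7**, 955–959.

[5] D. Bosq, F. Merlevède, and M. Peligrad, 1999, Asymptotic normality for density kernel estimators in discrete and continuous time. *Journal of Multivariate Analysis*, **68**, 78–95.

[6] P. Čížek, J. Tamine, and W. Härdle, 2006, Smoothed L-estimation of regression function. CentER Discussion Paper 2006–20, Tilburg University. A later version appeared in *Computational Statistics & Data Analysis*, **52** (2008), 5154–5162. All comments above concern the 2006 text.

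[7] C. Coulon-Prieur and P. Doukhan, 2000, A triangular central limit theorem under a new weak dependence condition. *Statistics & Probability Letters*, **47**, 61–68.

[8] J. Dedecker, 1998, A central limit theorem for stationary random fields. *Probability Theory and Related Fields*, **110**, 397–426.

[9] M. El Machkouri, 2011, Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. *Statistical Inference for Stochastic Processes*, **14**, 73–84. arXiv:1008.1342.

[10] C. M. Newman, 1980, Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics*, **74**, 119–128.

[11] E. Rio, 1995, About the Lindeberg method for strongly mixing sequences. *ESAIM: Probability and Statistics*, **1**, 35–61.

[12] P. M. Robinson, 1983, Nonparametric estimators for time series. *Journal of Time Series Analysis*, **4**, 185–207.

[13] W. Rudin, 1987, *Real and Complex Analysis*, 3rd edition. McGraw-Hill, New York.

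[14] S. M. Stigler, 1973, The asymptotic distribution of the trimmed mean. *The Annals of Statistics*, **1**, 472–477.

[15] G. Viennet, 1997, Inequalities for absolutely regular sequences: application to density estimation. *Probability Theory and Related Fields*, **107**, 467–492.
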